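# An Asynchronous Acceleration of the *em* Estimation for Generalized Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

Generalized Bradley-Terry models can be estimated by minimizing a weighted sum of Kullback-Leibler divergences from $m$-flat data manifolds. In the worst case, the *em* algorithm needs $\Omega(1/\varepsilon)$ passes through the data to reach accuracy $\varepsilon$ in this objective, and its acceleration was left open by Fujimoto, Hino, and Murata (2011). We give a randomized algorithm with expected error at most $\varepsilon$ that uses $O(S\sqrt{L/\varepsilon}\,\log^6(S/\varepsilon))$ real-arithmetic operations in expectation. Here $S$ is the cost of one pass, $L\le1$ is the largest total weight of the comparisons that contain one item, and $\varepsilon\le L$. The bound holds for all groups, observed ratios, and weights. It extends, up to logarithmic factors, to objectives built from power means by formulas whose depth and exponents are polylogarithmic. In this larger class, a deterministic method that sees only the objective and its gradient, with polynomially small errors, needs $\Omega(1/\varepsilon)$ evaluations. Acceleration is nevertheless obtained by updating each item on its own clock.

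## 1 Introduction

The Bradley-Terry (BT) model (Bradley & Terry, 1952) and its generalizations turn comparisons of groups into strengths of individual items. Suppose, for example, that a club keeps the results of doubles matches. Each record tells how often one pair beat another and says nothing about the other members. Similar data arise when binary classifiers are combined (Hastie & Tibshirani, 1998; Huang, Weng, & Lin, 2006). Fujimoto, Hino, and Murata (2011) represented each record as an $m$-flat data manifold and defined the estimate as the point nearest to these manifolds in weighted Kullback-Leibler (KL) divergence. Their objective is convex for every choice of groups. They minimized it with the *em* algorithm (Amari, 1995), found the convergence slow, and asked for an acceleration.

For $d$ items, the analysis of Csiszár and Tusnády (1984) bounds the error after $t$ steps by $(\log d)/t$. The same rate is known for related multiplicative methods (Zhao, 2026; Chu & Li, 2026). Extrapolation of the iteration (Varadhan & Roland, 2008; Zhou, Alexander, & Lange, 2011) has no better worst-case guarantee, and accelerated Bregman methods involve data-dependent constants (Hanzely, Richtárik, & Xiao, 2021). Accelerated methods without such constants exist for packing problems, but their cost is proportional to $1/\varepsilon$ (Allen-Zhu & Orecchia, 2019; Criado, Martínez-Rubio, & Pokutta, 2022). The results of Vojnovic, Yun, and Zhou (2023) concern the BT likelihood and posterior, which are different objectives. There is also a general obstacle: Aguirre and Ostrovskii (2026) proved that, in high dimension, deterministic first-order methods cannot beat the rate $1/t$ for functions that are smooth relative to entropy.

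We first show that the estimate of Fujimoto et al. can be computed to expected accuracy $\varepsilon$ with the work of $\sqrt{L/\varepsilon}$ passes, up to logarithmic factors (theorem 2). The algorithm is randomized, and we count real-arithmetic operations. The minimizer need not be unique or interior, and there is no condition number. Unobserved items are the main difficulty. A comparison of light items is very sensitive to their ratio but has almost no curvature in their common scale, so it can become stiff without warning. For objectives with unobserved items, we know of no earlier bound that is nearly linear in the data size, free of data-dependent constants, and better than $1/\varepsilon$.

In addition, the algorithm applies to objectives given by shallow formulas of power means with moderate exponents. In this class, deterministic methods that use only slightly inexact values and gradients need $\Omega(1/\varepsilon)$ evaluations (theorem 3). Thus the obstacle of Aguirre and Ostrovskii is present in the class, and our algorithm gets around it by working inside the formula. The hard instance is not a BT model.

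Several ingredients come from earlier work:

- the accelerated mirror flow (Krichene, Bayen, & Bartlett, 2015) and its combination with Poisson clocks (Even et al., 2021);
- truncated mirror steps paid for by descent steps (Allen-Zhu & Orecchia, 2019);
- implicit storage of the iterate (Lee & Sidford, 2013) and sampling by local smoothness (Sidford & Tian, 2018);
- lazy maintenance of increasing sums (Young, 2014).

The new step is to couple the two iterates so that a product of their powers never decreases. This one quantity limits the number of updates of every item and makes it cheap to watch all partial derivatives at all times.

Section 2 describes the objective and its stability. Section 3 gives the algorithm, and section 4 implements it. Section 5 proves the lower bound, and section 6 discusses what remains open.

## 2 Generalized Bradley-Terry Models and Their Objective Function

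In this section, we write the objective in closed form and place it in a larger class. Throughout, $O(\cdot)$ hides only absolute constants.

**2.1 Data Manifolds and the *em* Algorithm.** Let $\Lambda$ be a set of $d\ge2$ items, and let $\mathcal M$ be the set of positive distributions $Q=\{\theta_i\}$ on $\Lambda$. The $n$th comparison consists of disjoint nonempty groups $\Lambda^n_1,\dots,\Lambda^n_{M^n}$, positive ratios $\alpha^n_m$ that sum to one, and a weight $w^n>0$, where $\sum_n w^n=1$. Let $\Lambda^n_+$ be the union of the groups and $\Lambda^n_0$ its complement. We write $n\ni i$ when $i\in\Lambda_+^n$. For a positive vector $x$, let $q^n_m$, $q^n_+$, $q^n_0$, and $\sigma$ be the sums of $x$ over $\Lambda^n_m$, $\Lambda^n_+$, $\Lambda^n_0$, and $\Lambda$.

The data manifold $\mathcal D^n$ consists of the distributions whose group masses are proportional to $\{\alpha^n_m\}$. The objective is

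$$F(Q)=\sum_n w^n\min_{P\in\mathcal D^n}D_{KL}(P,Q),\qquad F^*=\inf_{Q\in\mathcal M}F(Q).$$

The minimizing $P$ has the same proportions as $Q$ within each $\Lambda^n_m$ and within $\Lambda_0^n$. If it gives mass $s$ to $\Lambda^n_+$, its divergence is $(1-s)\log\frac{1-s}{q^n_0}+s\log\frac{s}{G^n}$, where $G^n=\prod_m(q^n_m/\alpha^n_m)^{\alpha^n_m}$. Minimizing over $s$ gives

$$F(Q)=-\sum_n w^n\log u^n(Q),\qquad u^n=q^n_0+G^n. \tag{2.1}$$

One *em* step (Fujimoto et al., 2011, section 3.5) maps $\theta_i$ to $\theta_ig_i(Q)$, where

$$g_i(x)=\sigma\sum_n w^n\frac{\partial_iu^n}{u^n}. \tag{2.2}$$

**Example 1:** Slow Convergence. Compare $\{1,2\}$ with $\{3\}$ with weight $1-w$, and $\{1\}$ with $\{2,3\}$ with weight $w$, both with ratios $(2/3,1/3)$. Then $F^*=0$. Put $\lambda=\theta_1/(\theta_1+\theta_2)$. A step produces $\theta_1\le\frac23(\lambda+w)$ and $\theta_1+\theta_2\ge\frac23$, so it increases $\lambda$ by at most $w$. Start from the uniform distribution and take $w=1/(4t)$. After $t$ steps $\theta_1\le1/2$, and the second comparison alone gives $F\ge1/(80t)$.

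**2.2 Formula Objectives.** We use only a few properties of $G^n$.

**Definition 1.** Formula objective: A formula is a rooted binary tree. Each leaf holds $c\,x_i$ for an item $i$ and a constant $c>0$. Each inner node, called a gate, applies to the values $a,b$ of its children one of the functions

$$\psi(a,b)=(\lambda a^p+\lambda'b^p)^{1/p}\quad(\lambda,\lambda'>0,\ p\le1,\ p\ne0),$$

$$\psi(a,b)=a^\lambda b^{1-\lambda}\quad(0<\lambda<1,\ p=0).$$

A formula objective is a function of the form 2.1 in which each $G^n$ is a formula in the items of $\Lambda^n_+$ and $G^n\le q^n_+$. Let $K\ge1$ bound the depths, let $\bar p\ge0$ be such that all exponents are at least $-\bar p$, and put

$$S=d+\sum_n\bigl(|\Lambda^n_+|+\text{number of leaves of }G^n\bigr),$$

$$L_i=\sum_{n\ni i}w^n,\qquad L=\max_iL_i,\qquad \beta=2(1+\bar p)K.$$

Reverse differentiation computes $F$ and $g$ in $O(S)$ operations.

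**Example 2:** Generalized BT Models. Form the sums $q_m^n/\alpha_m^n$ and their geometric mean by balanced trees. The inequality of arithmetic and geometric means gives $G^n\le q_+^n$. Hence $\bar p=0$, $K=O(\log d)$, and $S=O(d+\sum_n|\Lambda^n_+|)$. This covers the one-versus-one, group-versus-group, multiple-group, home-field, and tie manifolds of Fujimoto et al. For a round robin with equal weights, $K=1$ and $L=2/d$.

**Example 3:** Nested Power Means. When $\Lambda^n_+=\Lambda$, any formula satisfies $G^n\le q^n_+$ after division by $G^n(\mathbf 1)$. The class therefore contains the division of a budget so as to maximize the Nash welfare of agents with nested constant-elasticity utilities.

**2.3 Stability of the *e*-Step.** We call nonnegative numbers or vectors $\delta$-close if each is at most $e^\delta$ times the other in every coordinate. The value of a node $v$ is denoted by $G_v$.

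**Lemma 1.** Stability of formulas: *Each $G_v$ is concave, nondecreasing, and homogeneous of degree one. Replacing the inputs of a gate by $\delta$-close ones replaces its partial derivatives by $2(1+\bar p)\delta$-close ones. If $x$ and $y$ are $\delta$-close, then $G_v(x)$ and $G_v(y)$ are $\delta$-close, $\nabla G_v(x)$ and $\nabla G_v(y)$ are $\beta\delta$-close, and*

$$0\le\langle\nabla G_v(y),x\rangle-G_v(x)\le(e^{\beta\delta}-1)(e^\delta-1)\,G_v(x). \tag{2.3}$$

**Proof.** The first three properties hold for gates and are preserved by composition. They imply the closeness of values. A gate has $\partial_a\psi=\lambda(\psi/a)^{1-p}$, and similarly for $b$. Each $\partial_iG_v$ is a positive combination of products of at most $K$ such derivatives. Finally, concavity and Euler's identity place the middle term of equation 2.3 between $0$ and $\langle\nabla G_v(y)-\nabla G_v(x),x-y\rangle$. Bounding this coordinatewise and using Euler's identity again gives the claim. ∎

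In particular, $F$ is convex. To update one item at a time, we extend it to all positive vectors:

$$f(x)=\sigma-\log\sigma+\frac{F(x/\sigma)}{2L},\qquad H_i=1+\frac{g_i-1}{2L},\qquad h_i=\frac{H_i}{\sigma}.$$

Then $\partial_if=1-h_i$. We also write

$$r^n=\sigma/u^n\ge1,\qquad \kappa^n=q_+^n/u^n\le r^n,\qquad \Delta(Q)=\frac{F(Q)-F^*}{2L}.$$

Let $\theta^*$ be a limit point of a minimizing sequence for $F$ in the closed simplex.

**Lemma 2.** Stability of the gradient: *The following hold.*

1. *We have $h_i>0$, $\sum_ix_ih_i=1$, and*
$$\sum_{n\not\ni i}w^n\kappa^n+\sum_{n\ni i}w^nr^n\partial_iG^n\le2LH_i. \tag{2.4}$$
2. *If $x$ and $y$ are $\delta$-close, then $h(x)$ and $h(y)$ are $3\beta\delta$-close.*
3. *We have $\Delta(\mathbf 1/d)\le\log d$.*
4. *If $\max_ih_i(x)\le2$, then $W(x):=\langle\nabla f(x),x-\theta^*\rangle\ge\Delta(x/\sigma)/6$.*

**Proof.** (1) Euler's identity gives $\sum_ix_ig_i=\sigma$, and so $\sum_ix_ih_i=1$. By equation 2.2,

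$$2LH_i=(2L-L_i)+\sum_{n\not\ni i}w^n(r^n-1)+\sum_{n\ni i}w^nr^n\partial_iG^n, \tag{2.5}$$

which is positive. Since $G^n\le q^n_+$,

$$r^n-1=\kappa^n-G^n/u^n,\qquad G^n/u^n\le q^n_+/\sigma\le\kappa^n. \tag{2.6}$$

Also $\sum_nw^nq^n_+/\sigma=\sum_jL_jx_j/\sigma\le L\le2L-L_i$. Equation 2.4 follows.

(2) Move $\log x$ along a line with unit speed in the maximum norm. By equation 2.6, $r^n$ changes at rate at most $4\kappa^n$. By lemma 1, $r^n\partial_iG^n$ changes at relative rate at most $\beta+2$, and $\beta+2\ge4$. Equations 2.4 and 2.5 bound the relative rate of $H_i$ by $\beta+2$. That of $h_i$ is then at most $\beta+3\le3\beta$.

(3) The function $\sigma-f$ is increasing, gains $\log c$ when $x$ is multiplied by $c$, and equals $-F/(2L)$ on $\mathcal M$. The claim follows because every $Q\in\mathcal M$ satisfies $Q\le\mathbf 1$.

(4) Let $Q=x/\sigma$ and $\Delta=\Delta(Q)$. Convexity gives $\langle g,Q'\rangle-1\ge F(Q)-F(Q')$ for all $Q'\in\mathcal M$. Passing to the limit gives $\langle H,\theta^*\rangle\ge1+\Delta$. Therefore $\Delta\le2\sigma$ and

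$$W=\sigma-2+\frac{\langle H,\theta^*\rangle}{\sigma}\ge\frac{(\sigma-1)^2+\Delta}{\sigma}.$$

If $\sigma\le3$, then $W\ge\Delta/3$. Otherwise $W\ge\sigma-2\ge\sigma/3\ge\Delta/6$. ∎

## 3 Estimation Based on Asynchronous Updates

In this section, we describe one stage of the estimation and analyze it under an assumption on how $h$ is observed. Section 4 removes the assumption.

**3.1 The Algorithm.** A stage has a parameter $0<\mu\le1/2$. With an absolute constant $C_0\ge24$ that is fixed in section 4, set

$$\nu=\frac\mu d,\quad \ell=\log\frac1\nu,\quad \chi=\frac{\sqrt\mu}{24},\quad \tau=\frac{\chi}{C_0\beta\ell},\quad \delta=8\tau\ell,\quad \bar t=\frac{72}\tau.$$

Note that $\ell>1$, $3\beta\tau\le\chi/8$, and $\delta\le\chi$.

**Definition 2.** Monitor: A monitor provides two services at the current point $x$.

- *Scan.* It holds numbers $\hat h_i$ that are $\chi$-close to $h_i(x)$, and it returns the largest one with its index.
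- *Probe.* For a requested item $i$, it returns $\tilde h_i$ with $|\tilde h_i-h_i(x)|\le\chi^2h_i(x)$.

The algorithm runs in continuous time $t$ with two vectors $x$ and $z$, and every item has a clock. To *reset* the clock of $i$, we put $\rho_i=\max(1,z_i/x_i)$, draw a standard exponential variable $E$, and schedule a ring after time $\min(E,1)/\rho_i$. This replaces any pending ring. The ring is a *firing* if $E<1$ and is *idle* otherwise. Thus item $i$ fires at rate $\rho_i$.

**Algorithm 1:** One Stage of Asynchronous Estimation

> **input** $Q\in\mathcal M$ and $\mu$.
>
> **initialize** $x=Q+\nu\mathbf 1$, $z=\mathbf 1/d$, and $t=0$. Draw $t^*$ uniformly from $[0,\bar t]$, reset all clocks, and perform the push step.
>
> **repeat** the following steps, and stop as soon as $t=t^*$.
>
> **flow step** Follow $\dot x=\tau(z-x)$, with $z$ fixed, until the clock of some item $i$ rings.
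>
> **firing step** If the ring is a firing, probe $i$ and put
> $$\hat\gamma_i=\operatorname{sign}(1-\tilde h_i)\max(|1-\tilde h_i|-2\chi^2,0),\qquad \omega=\frac{\tau\hat\gamma_i}{\mu\rho_i}.$$
> Let $z_i^+$ be the point of $[\nu,1]$ nearest to $z_ie^{-\min(\omega,1)}$. Replace $x_i$ by $x_i(z_i^+/z_i)^{8\tau}$ and $z_i$ by $z_i^+$. After any ring, reset the clock of $i$.
>
> **push step** While the scan returns an item $j$ with $\hat h_j>e^{2\chi}$, multiply $x_j$ by $e^\tau$ and reset the clock of $j$.
>
> **output** $x/\sigma(x)$.

Intuitively, $z$ explores and $x$ follows it. An item with $z_i\gg x_i$ is stiff and fires often. Pushes keep every partial derivative of $f$ from becoming very negative, so that no firing has to make a large move.

**3.2 The Number of Updates.** We call every ring or push of $i$ an update of $i$. For the analysis, we let the process run until $\bar t$. Define

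$$X=e^{\tau t}x,\qquad Y_i=X_i\,z_i^{-8\tau},$$

and let $y_i$ be the value of $Y_i$ at the latest reset of the clock of $i$.

**Lemma 3.** Monotone reference vector: *Whatever answers the monitor gives, we have $\rho_ix_i\ge z_i$ during the flow, and any two values of $x_i$ during the flow between consecutive resets are $\tau$-close. Moreover, $Y$ and $y$ are nondecreasing, and $y$ is $\delta$-close to $X$.*

**Proof.** The flow moves $x_i$ monotonically toward $z_i$, so $z_i/x_i\le\rho_i$. During the flow,

$$\frac{d}{dt}\log X_i=\frac d{dt}\log Y_i=\tau\frac{z_i}{x_i}\in[0,\tau\rho_i]. \tag{3.1}$$

The next reset comes within time $1/\rho_i\le1$. Until then, both $\log X_i$ and $\tau t$ increase by at most $\tau$, which proves the claim about $x_i$. A firing leaves $Y_i$ unchanged, and a push multiplies it by $e^\tau$. Finally, $z_i^{-8\tau}\in[1,e^\delta]$ gives the closeness of $y$ and $X$. ∎

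**Lemma 4.** Number of updates: *Suppose that the monitor satisfies definition 2. Then every push decreases $f$, and $\max_ih_i\le1+5\chi\le2$ during the flow. Each $\log y_i$ increases by at most $\ell+74$ in the stage, and the expected number of updates of each item is $O(\ell/\tau)$.*

**Proof.** A pushed item starts with $h_j>e^\chi$. By lemma 2, it keeps $h_j>1$ along the push, so $f$ decreases. When a push step ends, $\max_ih_i\le e^{3\chi}$. Until the next ring, $x$ stays $\tau$-close to its value at that moment. Hence $\max_ih_i\le e^{4\chi}\le1+5\chi$ during the flow.

At a firing, the probe error is therefore at most $2\chi^2$. Writing $\gamma_i=\partial_if=1-h_i$, we obtain

$$\hat\gamma_i\text{ lies between }0\text{ and }\gamma_i,\qquad|\hat\gamma_i-\gamma_i|\le4\chi^2=\mu/144,\qquad\omega\ge-1. \tag{3.2}$$

So $x_i$ jumps upward only when $h_i>1$. In that case $x_i<1$, because $x_ih_i\le1$. The jump factor is at most $e^{8\tau}$, and the flow moves $x_i$ toward $z_i\le1$. Thus $x_i\le2$ throughout, and $\nu\le Y_i\le2e^{73}$.

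By equation 3.1,

$$(\text{number of pushes of }i)+\int_0^{\bar t}\frac{z_i}{x_i}\,dt\le\frac{\ell+74}{\tau}.$$

In particular, every push step terminates. Lemma 3 gives $\rho_i\le1+2z_i/x_i$, so $\int_0^{\bar t}\rho_i\,dt=O(\ell/\tau)$. This integral bounds the number of idle rings, and its expectation is the expected number of firings. ∎

**3.3 Convergence Property.** We now show that a stage reduces the error by a constant factor, up to a term proportional to $\mu$.

**Theorem 1.** Progress in one stage: *If the monitor satisfies definition 2, the output $Q^+$ of algorithm 1 satisfies*

$$\mathbb E\,\Delta(Q^+)\le\tfrac14\Delta(Q)+\mu(50+\log d).$$

**Proof.** Define

$$\Psi(z)=\sum_i\Bigl(\theta_i^*\log\frac{\theta_i^*}{z_i}-\theta^*_i+z_i\Bigr),\qquad\mathcal E=f(x)-1-\frac{F^*}{2L}+\mu\Psi(z).$$

We have $\mathcal E\ge\mu\Psi(z)\ge0$. The inequality $\Psi(z/2)\ge0$ gives $\|z\|_1\le2\Psi(z)+2$. Since $\partial_if\le1$, the value of $\mathcal E$ before the first push is

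$$\mathcal E_0\le\Delta(Q)+\mu+\mu\log d.$$

Pushes decrease $\mathcal E$, and the flow changes it at rate $\tau\langle\gamma,z-x\rangle$. It remains to consider a firing of $i$. Put $s=\log(z_i/z_i^+)$. Then $s\omega\ge0$ and $|s|\le\min(|\omega|,1)$.

*Change of $f$.* The firing changes $\log x_i$ by $-8\tau s$. By lemma 2, along this move $h_i$ changes by at most

$$2(e^{24\beta\tau|s|}-1)\le96\beta\tau|s|\le96\beta\tau^2|\hat\gamma_i|/\mu\le|\hat\gamma_i|/2.$$

By equation 3.2, $\partial_if$ therefore keeps the sign of $\hat\gamma_i$ and has magnitude at least $|\hat\gamma_i|/2$. The coordinate moves by at least $4\tau x_i|s|$ in the descent direction. Since $\rho_ix_i\ge z_i$,

$$\rho_i\bigl(f(x^+)-f(x)\bigr)\le-2\tau z_i\hat\gamma_is. \tag{3.3}$$

*Change of $\Psi$.* Put $\varphi(s)=e^{-s}-1+s$. Then $\varphi(s)\le s^2$ for $|s|\le1$, and $\varphi(s)\le s$ for $s\ge0$. Direct calculation gives

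$$\Psi(z^+)-\Psi(z)=\omega(\theta_i^*-z_i)+R,\qquad R=(\omega-s)(z_i-\theta_i^*)+z_i\varphi(s).$$

There are three cases.

- If $s=\omega$, then $R\le z_i\omega s$.
- If $0\le s<\omega$, then $R\le z_i\omega$. Here either $s=1$, so that $R\le z_i\omega s$, or $z_i^+=\nu$, so that $R\le e\nu\omega$.
- If $\omega<s\le0$, then $z_i^+=1\ge\theta_i^*$. Hence $\theta_i^*-z_i\le z_i(e^{|s|}-1)\le2z_i|s|$, and $R\le2z_i|s|(|\omega|-|s|)+z_is^2\le2z_i\omega s$.

Since $\mu\rho_i\omega=\tau\hat\gamma_i$ and $\hat\gamma_i\le1$, all three cases give

$$\mu\rho_i\bigl(\Psi(z^+)-\Psi(z)\bigr)\le\tau\hat\gamma_i(\theta_i^*-z_i)+2\tau z_i\hat\gamma_is+e\tau\nu. \tag{3.4}$$

*The drift.* At any time, let $\hat\gamma_i$ denote the value that a firing of $i$ would use. Add equations 3.3 and 3.4 over all items and include the flow. The terms containing $s$ cancel, so the drift of $\mathcal E$ is at most

$$-\tau W+\tau\langle\gamma-\hat\gamma,z-\theta^*\rangle+e\tau\mu\le-\tau W+\frac{\tau\mu}{144}(2\Psi+3)+e\tau\mu\le-\tau W+\frac{\mathcal E}{\bar t}+3\tau\mu.$$

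By the bounds on $Y$ in the proof of lemma 4, $x$ stays in $[\nu e^{-73},2]^d$. Hence $\mathcal E$ and the firing rates are bounded, and the compensation formula for the firing times applies to $e^{-t/\bar t}\mathcal E$. Since $W\ge0$ and $\mathcal E\ge0$, it gives

$$e^{-1}\tau\int_0^{\bar t}\mathbb E\,W\,dt\le\mathcal E_0+216\mu.$$

The time $t^*$ is uniform and independent of the process. By part 4 of lemma 2,

$$\mathbb E\,\Delta(Q^+)\le\frac{6e}{72}(\mathcal E_0+216\mu)\le\frac{\mathcal E_0}4+49\mu.$$

Substituting the bound on $\mathcal E_0$ completes the proof. ∎

## 4 Construction of the Monitor

In this section, we implement the monitor and bound the total cost. Arithmetic operations, comparisons, $\exp$, $\log$, and uniform random numbers have unit cost. The construction relies on lemma 3, whose conclusions do not depend on the correctness of the monitor.

**4.1 Tangents and Snapshots.** Between updates of $i$, we have $x_i=z_i+c_ie^{-\tau t}$ for a constant $c_i$. Every linear form in $x$ can thus be stored as two numbers, and the flow requires no work. We store in this way $\sigma(x)$, every $q_+^n(x)$, and the tangent

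$$\check G_v(x)=\langle\nabla G_v(y),x\rangle$$

of every node $v$. We also store $\sigma(y)$, $q_+^n(y)$, and $G_v(y)$. An update of $i$ changes the quantities at nodes only along the paths from the leaves of $i$ to the roots, where the chain rule recomputes them. By equation 2.3 and homogeneity,

$$G_v(x)\le\check G_v(x)\le\bigl(1+O(\beta\delta^2)\bigr)G_v(x). \tag{4.1}$$

Each gate keeps a *snapshot* of its two inputs at $y$. Each comparison keeps a snapshot $(\hat q_0^n,\hat q^n_+,\hat G^n)$ of $(q^n_0(y),q_+^n(y),G^n(y))$. A snapshot is renewed as soon as one of its quantities exceeds $e^\delta$ times the stored value. All snapshots are therefore $2\delta$-close to the true values at $X$.

The need for a renewal is noticed during an update, except when it is caused by $q_0^n(y)$. For that case, we keep the keys $q_+^n(y)+e^\delta\hat q_0^n$ of the comparisons with $\Lambda_0^n\ne\emptyset$ in a heap. After every update, we renew while the smallest key is below $\sigma(y)$.

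Put $\hat r^n=(\hat q_0^n+\hat q_+^n)/(\hat q^n_0+\hat G^n)$. Let $\hat G^n_i$ be the value of $\partial_iG^n$ given by the chain rule when every gate derivative is evaluated at its snapshot. Lemma 1 and equation 2.6 show that

$$|\hat r^n-r^n|=O(\delta\kappa^n),\qquad \hat r^n\hat G_i^n\text{ is }O(\beta\delta)\text{-close to }r^n\partial_iG^n. \tag{4.2}$$

**4.2 Scans and Probes.** For the scan, we maintain

$$\hat g_i=\sum_nw^n\hat r^n+\sum_{n\ni i}w^n\hat r^n(\hat G^n_i-1).$$

The first sum is common to all items, and the second is kept in a heap. By equations 2.4 and 4.2, substituting $\hat g_i$ for $g_i$ gives $h_i$ with relative error $O(\beta\delta)$.

A probe must be more accurate, but it cannot visit the comparisons that omit $i$. For those comparisons, we use

$$\check r^n=2\hat r^n-(\hat r^n)^2\,\frac{q_0^n(x)+\check G^n(x)}{\sigma(x)}.$$

Its error satisfies

$$r^n-\check r^n=\frac{(r^n-\hat r^n)^2}{r^n}+(\hat r^n)^2\,\frac{\check G^n-G^n}{\sigma}=O(\beta\delta^2\kappa^n). \tag{4.3}$$

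Here we used equations 4.1 and 4.2, together with $\kappa^n\le r^n$ and $(r^n)^2G^n/\sigma=r^nG^n/u^n\le\kappa^n$. Moreover,

$$\sum_nw^n\check r^n=\sum_nw^n\bigl(2\hat r^n-(\hat r^n)^2\bigr)+\frac1{\sigma(x)}\sum_nw^n(\hat r^n)^2\bigl(q^n_+(x)-\check G^n(x)\bigr).$$

We maintain the constant and the linear form on the right side.

To probe $i$, we evaluate this total and, for each $n\ni i$, replace the term $w^n\check r^n$ by an estimate of $w^nr^n\partial_iG^n$. The estimate uses $\sigma/(q_0^n+\check G^n)$ for $r^n$. It computes $\partial_iG^n$ along the paths from the leaves of $i$, with each gate derivative evaluated at the current tangent values of the children. By lemma 1 and equation 4.1, its relative error is $O(\beta^2\delta^2)$. Equations 2.4 and 4.3 then show that the resulting $\tilde h_i$ also has relative error $O(\beta^2\delta^2)$.

Since $\beta\delta=8\chi/C_0$, both requirements of definition 2 hold when $C_0$ is a sufficiently large absolute constant. We fix such a constant.

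**4.3 Total Cost.** We can now state the main result.

**Theorem 2.** Accelerated estimation: *Let $F$ be a formula objective, and let $0<\varepsilon\le L$. Starting from the uniform distribution, run algorithm 1 with $\mu=2^{-1},2^{-2},\dots,2^{-k}$, where $k$ is the first integer with $4L\,2^{-k}(50+\log d)\le\varepsilon$. Each output is the input of the next stage. The final output $\hat Q$ satisfies $\mathbb E\,F(\hat Q)-F^*\le\varepsilon$, and the expected number of operations is*

$$O\Bigl(S\sqrt{L/\varepsilon}\;(1+\bar p)K^2\log^4(S/\varepsilon)\Bigr).$$

*For generalized BT models, this is $O(S\sqrt{L/\varepsilon}\,\log^6(S/\varepsilon))$ with $S=O(d+\sum_n|\Lambda_+^n|)$.*

**Proof.** By part 3 of lemma 2, theorem 1, and induction, the output of stage $j$ satisfies

$$\mathbb E\,\Delta\le2\cdot2^{-j}(50+\log d).$$

Multiplying by $2L$ gives the accuracy.

Let $S_i$ be one plus the number of leaves and comparisons that contain $i$, so that $\sum_iS_i=S$. Apart from renewals, an update of $i$ costs $O(S_i(K+\log S))$. This includes its probe and all operations on the heaps of clocks and keys. By lemma 4, the updates of a stage cost $O(SK\ell\log S/\tau)$ in expectation.

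Every quantity in a snapshot is nondecreasing and homogeneous in $y$. By lemma 4, its logarithm increases by at most $\ell+74$, unless it is identically zero. Each snapshot is therefore renewed $O(\ell/\delta)=O(1/\tau)$ times.

Renewing a gate changes the scan only at the leaves below it and costs $O(K)$ plus $O(\log S)$ for each such leaf. Every leaf lies below at most $K$ gates. Renewing a comparison costs $O(|\Lambda^n_+|\log S)$. All renewals and the initialization thus cost $O(SK\log S/\tau)$.

Since $1/\tau=O(\beta\ell/\sqrt\mu)$, a stage costs $O(SK\beta\ell^2\log S/\sqrt\mu)$ in expectation, whatever its input is. The last stage dominates the sum. In that stage, $1/\mu=O(L\log d/\varepsilon)$ and $\ell=O(\log(S/\varepsilon))$. The final statement follows from example 2. ∎

By Markov's inequality, the best of $j$ independent runs with accuracy $\varepsilon/2$ has error at most $\varepsilon$ with probability at least $1-2^{-j}$.

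## 5 The Limit of Methods Based on Complete Steps

Extrapolation, momentum, and quasi-Newton accelerators of the *em* iteration see the data only through $F$ and $g$. In this section, we show that no deterministic method of this kind attains theorem 2 for all formula objectives when its evaluations may contain small errors.

The resisting oracle is in the style of Nemirovski and Yudin (1983). The choice of the lightest unused item and the use of increasing offsets follow Aguirre and Ostrovskii (2026). We replace their smoothing by a tree of power means so that the instance belongs to our class.

**Theorem 3.** Lower bound for complete steps: *Let $k\ge1$, $T=2^k$, $d=8T^2+T$, and $0<\eta\le1$. Consider a deterministic method that adaptively chooses $T-1$ points of $\mathcal M$, receives $F$ and $g$ at each with an error of at most $\eta$ in every entry, and returns $\hat Q\in\mathcal M$. There are a formula objective with*

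$$L=1,\qquad S=O(T^3),\qquad K=O(k),\qquad\bar p=O(k\log(2k/\eta))$$

*and answers within the allowed error for which $F(\hat Q)-F^*\ge1/(5T)$.*

**Proof.** Put

$$p=k\lceil\log_2(64k^2/\eta)\rceil,\qquad \zeta=2^{-p/k},\qquad \psi(a,b)=(a^{-p}+b^{-p})^{-1/p}.$$

Then $2^{-1/p}\min(a,b)\le\psi\le\min(a,b)$. The derivatives $\psi_a=(\psi/a)^{p+1}$ and $\psi_b=(\psi/b)^{p+1}$ sum to at most one. Define

$$m_0=\frac1{8T^2},\qquad c_l=(1+1/k)m_{l-1},\qquad m_l=m_{l-1}+c_l\quad(1\le l\le k).$$

It follows that $m_k\le e^{1/2}/(8T)\le0.21/T$.

Take a complete binary tree whose leaves hold $x_{j_1},\dots,x_{j_T}$ from left to right, for distinct items to be chosen. A node at height $l$ has the value $\psi(V_{\rm left},V_{\rm right}+c_l\sigma)$. Let $V$ be the value at the root, so that $V\le x_{j_1}\le\sigma$. We use one comparison with $\Lambda_+=\Lambda$ and $G=(\sigma+V)/2$. Writing each occurrence of $\sigma$ as a balanced sum gives the stated parameters. On $\mathcal M$,

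$$F=\log2-\log(1+V),\qquad g_i=\frac{1+\partial_iV}{1+V}.$$

The gradients of all node values and gate inputs have maximum norm at most $1+m_k\le2$.

Regard $\hat Q$ as the $T$th query. At the $t$th query, let $j_t$ be an unused item of smallest mass. Its mass is at most $m_0$. By induction, the node at height $l$ on the path from leaf $t$ to the root has value at most $m_l$, whatever the later items are.

Let $V^{(t)}$ be obtained by replacing each gate that this path enters from the left by its left input. It depends only on $j_1,\dots,j_t$. We answer the query with the values of $F$ and $g$ computed from $V^{(t)}$, and we now check the error.

At a removed gate, the true inputs satisfy $b\ge c_l\ge(1+1/k)a$, so $(a/b)^p\le\zeta$. Consequently,

$$\psi/a\ge e^{-\zeta/p},\qquad1-\psi_a\le2\zeta,\qquad\psi_b\le\zeta.$$

Corresponding values on the path in $V$ and $V^{(t)}$ are thus $k\zeta/p$-close. At a retained gate of the path, corresponding derivatives are then $4k\zeta$-close. Since they are at most one, they differ by at most $4k\zeta$.

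Going up the path, the maximum-norm difference between the two gradients grows by at most $6\zeta$ at a removed gate and $16k\zeta$ at a retained gate. Hence $\|\nabla V-\nabla V^{(t)}\|_\infty\le16k^2\zeta$. By Euler's identity, the same bound holds for $|V-V^{(t)}|$. The errors in $F$ and $g_i$ are therefore at most $64k^2\zeta\le\eta$.

At $\hat Q$, the choice of $j_T$ gives $V\le0.21/T$. As $Q$ approaches the uniform distribution on $j_1,\dots,j_T$, the limit of $V$ is at least $2^{-k/p}/T\ge1/(2T)$. Therefore

$$F(\hat Q)-F^*\ge\log\frac{1+0.5/T}{1+0.21/T}\ge\frac1{5T}.\qquad∎$$

Take $\varepsilon=1/(6T)$ and $\eta=\varepsilon^C$ for any fixed $C$. Then $K$ and $\bar p$ are polylogarithmic in $1/\varepsilon$. With these parameters, theorem 2 uses the work of $\varepsilon^{-1/2}$ passes through the formula, up to logarithmic factors, while theorem 3 requires $\Omega(1/\varepsilon)$ complete evaluations.

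## 6 Discussion and Concluding Remarks

We have accelerated the estimation proposed by Fujimoto et al. (2011) for all of their data manifolds, including those with unobserved items. The dependence on accuracy improves from $1/\varepsilon$ to $\sqrt{L/\varepsilon}$ passes, up to logarithmic factors. Since the weights are arbitrary, the method can also carry out each estimation inside their weight adaptation.

Theorems 2 and 3 together explain the role of separate clocks. In the hard instance, important items become visible one after another, and a method based on complete steps pays for a full evaluation each time. Algorithm 1 pays only for the parts of the formula that have changed, and the monotone reference vector limits how often each part can change.

The results have several limits. They concern the objective value, and they count real-arithmetic operations without an analysis of rounding. The algorithm is sequential, its constants are not optimized, and we report no experiments. Theorem 3 uses negative exponents, so it does not decide whether complete *em* steps can be accelerated on BT models themselves. It is also open whether the exponent $1/2$ in theorem 2 can be lowered for general groups while the cost stays nearly linear in $S$.
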